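# The Price of Bounded Loss in the Presence of Memory-Bounded Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a repeated matrix game can learn to exploit a memory-bounded opponent in polynomial time while keeping its average payoff near its security value against everyone else. We determine how far the second guarantee can be strengthened. Suppose that the expected *cumulative* loss below the security value must stay under a positive constant, against all opponents and at all times. The task is to come within $\varepsilon$ of the best $T$-round return obtainable from every state of an opponent with memory $K$.

We classify all known finite games whose security value lies strictly between the learner's smallest and largest payoffs. Let $\xi$ be the largest number such that each action has probability at least $\xi$ under some maximin strategy. If $\xi>0$ and the opponent's minimax strategy is unique, time polynomial in $2^K$, $T$ and $1/\varepsilon$ suffices. If $\xi>0$ and the minimax strategy is not unique, the worst-case time is exponential in $T$ for small $\varepsilon$, already at $K=O(\log T)$. For $\log T\ll K\ll T$, its base tends to exactly $1/\xi$ as $\varepsilon\to0$. If $\xi=0$, the task is impossible for small $\varepsilon$ and large $K$ and $T$. A loss of $t^\alpha$ after $t$ rounds, for any fixed $\alpha>0$, permits polynomial time in all three cases. A loss of $t^{o(1)}$ permits it only in the first.

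**Keywords:** Multiagent Learning, Memory-bounded agents, Safety, Lower bounds

## 1. Introduction

An agent that learns about another agent has to experiment, and a hostile partner can make experiments expensive. Work on Multiagent Learning therefore pairs two requirements. *Targeted optimality* asks for a near best response against a chosen class of opponents. *Safety* asks for nearly the security value against any opponent.

Chakraborty and Stone (2014) study these requirements for opponents who react to the last $K$ joint actions. Their algorithm MLeS, the model learning component of CMLeS, comes with a sample complexity bound that is polynomial in the number of feasible length-$K$ histories and in a mixing horizon $T$. Its safety guarantee concerns averages, and permits a cumulative loss of order $\varepsilon t$ after $t$ rounds.

A much stronger form of safety is available when the aim is only to compete with fixed strategies. If some maximin strategy uses every action, the expected cumulative loss can be held to a constant (Even-Dar et al., 2008; Müller et al., 2025). This article asks whether targeted optimality against memory-bounded agents can be made equally safe.

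The answer depends on two properties of the learner's payoff matrix. One is the number

$$\xi=\min_a\ \max\{x(a): x\text{ is a maximin strategy}\}.$$

The other is whether the opponent has just one mixed action that holds the learner to its security value. For games whose security value is neither the smallest nor the largest payoff, we prove that learning with constant loss is:

- **Polynomial**, if $\xi>0$ and the opponent's minimax strategy is unique;
- **Exponential in $T$**, if $\xi>0$ and it is not unique. For $\log T\ll K\ll T$, our upper and lower bounds have the same base $1/\xi$ in the limit of small $\varepsilon$;
- **Impossible**, for small $\varepsilon$ and large $K$ and $T$, if $\xi=0$.

Rock-Paper-Scissors is of the first kind and the Prisoner's Dilemma is of the third. Table I shows a game of the second kind. Giving the opponent a duplicate of one action raises the learning time from a polynomial to roughly $3^T$, which can be doubly exponential in the opponent's memory.

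*Table I. The learner's payoffs, before rescaling, in Rock-Paper-Scissors with a duplicated column.*

| | rock | rock′ | paper | scissors |
|---|---|---|---|---|
| rock | 0 | 0 | −1 | 1 |
| paper | 1 | 1 | 0 | −1 |
| scissors | −1 | −1 | 1 | 0 |

These results go beyond earlier work in two ways.

1. In games of the first kind, we replace the safety guarantee of MLeS by an arbitrarily small constant loss. The learning time remains polynomial in the number of histories of the opponent's *true* memory size, although only an upper bound on that size is given.
2. A completely mixed maximin strategy, the hypothesis of Müller et al., does not suffice for efficient learning against reactive opponents. We identify the missing condition and the exact exponential price of its failure.

Section 2 fixes the concepts. Section 3 presents the algorithm and Section 4 the lower bounds. Section 5 assembles the classification, Section 6 discusses related work, and Section 7 concludes.

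## 2. Background and Concepts

The learner has a finite action set $A$, the opponent has a finite action set $B$, and the learner's payoff is $u:A\times B\to[0,1]$. The learner knows $u$. Actions are chosen simultaneously and then observed. The opponent's payoffs play no role. Constants and degrees of polynomials may depend on $u$.

**DEFINITION 1.** *Security value and gain.* The security value is $v=\max_{x\in\Delta A}\min_b u(x,b)$. The gain is $g=u-v$, extended bilinearly to vectors. The cumulative gain is $S_t=\sum_{i\le t}g(a_i,b_i)$.

Throughout we assume that the game is *nontrivial*, meaning $\min g<0<\max g$. In any other game, either no learner can lose or maximin play is a best response to everything. A nontrivial game has $|A|\ge2$.

**DEFINITION 2.** *Maximin and minimax strategies.* Let $\operatorname{ex}(y)=\max_a g(a,y)\ge0$ be the exploitability of $y\in\Delta B$. Put

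$$X^*=\{x\in\Delta A: g(x,b)\ge0\ \ \forall b\},\qquad Y^*=\{y\in\Delta B:\operatorname{ex}(y)=0\},$$

and $\xi=\min_a\max_{x\in X^*}x(a)$.

Nontriviality gives $\xi<1$. By convexity, $\xi>0$ exactly when some member of $X^*$ has full support. In that case

$$g(a,y)=0\qquad\text{for all }a\in A,\ y\in Y^*, \tag{1}$$

because these numbers are nonpositive and a positive combination of them is nonnegative.

**DEFINITION 3.** *Safety.* Let $f$ be positive and nondecreasing on $\{1,2,\dots\}$. A learner is *$f$-safe* if $\mathbb E S_t\ge-f(t)$ for every $t$ and every opponent. When $f$ is a constant $C$, we say *$C$-safe*.

**DEFINITION 4.** *Memory-bounded agent.* An opponent with memory $K$ is a map $\pi:(A\times B)^K\to\Delta B$, together with a fixed fictitious prehistory visible to both players. The *state* $s_t$ consists of the last $K$ joint actions after round $t$, and $b_{t+1}$ is drawn from $\pi(s_t)$. A state is *feasible* if some learner reaches it with positive probability.

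We write $N$ for the number of feasible states. The learner chooses its own actions freely, so $2^K\le N\le|A\times B|^K$.

**DEFINITION 5.** *Benchmark.* $G_T$ is the minimum, over feasible states $s$, of the largest expected average gain that a policy obtains in $T$ rounds from $s$.

Maximin play gives $G_T\ge0$, and concatenating policies gives $G_{jT}\ge G_T$. If an optimal policy has long-run return $U^*$ from every state and $\varepsilon$-return mixing time at most $T$, then $v+G_T\ge U^*-\varepsilon$. Thus approaching $G_T$ gives targeted optimality in the sense of Chakraborty and Stone.

We do not impose their unichain assumption. Read literally, it fails whenever $K\ge1$, since the policy that repeats its own last action has several recurrent classes. The opponents that we prove hard to learn have the property that the assumption is meant to supply: their optimal return is the same from every state.

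**DEFINITION 6.** *Learning time.* $\tau_f(K,T,\varepsilon)$ is the least $t_0$, possibly infinite, for which some $f$-safe learner satisfies

$$\Pr\big[S_t\ge t(G_T-\varepsilon)\text{ for all }t\ge t_0\big]\ge 2/3$$

against every opponent with memory $K$.

Besides the Chernoff and Azuma–Hoeffding bounds, we use one concentration inequality. Let $Z_i$ be martingale differences, each conditionally confined to an interval of length $c$. For any $\sigma>0$, with probability at least $1-\delta$,

$$\sum_{i\le n}Z_i\ge-\sigma n-\frac{c^2}{8\sigma}\ln\frac1\delta\qquad\text{for all }n. \tag{2}$$

This is Ville's inequality for $\exp\big(-8\sigma c^{-2}\sum_{i\le n}(Z_i+\sigma)\big)$, which is a supermartingale by Hoeffding's lemma.

## 3. Learning from Earnings (LEarn)

This section assumes $\xi>0$. We describe an algorithm, LEarn, which pays for exploration entirely out of its winnings.

### 3.1. Inputs to LEarn

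The inputs are $\varepsilon,\delta\in(0,1)$, a horizon $T$, a bound $K_{max}\ge K$, and a budget $C\in(0,1]$. We assume $T>K_{max}$ and write $M=K_{max}+1$. In this section, "polynomial" means polynomial in $N$, $K_{max}$, $T$, $1/\varepsilon$, $\ln(1/\delta)$ and $\ln(1/C)$.

LEarn calls a base learner that ignores safety. The base learner acts in episodes of $T$ rounds. Arbitrary other play may be inserted between its episodes.

**LEMMA 3.1.** *There are a base learner and a polynomial $D$ with the following property. Against any opponent with memory $K\le K_{max}$, with probability at least $1-\delta$, the total gain in the first $n$ episodes is at least $nT(G_T-\varepsilon)-D$ for all $n$.*

The ingredients are standard. Appendix A gives a proof.

### 3.2. High level idea behind LEarn

LEarn keeps a *fund* $F$, initially zero. When $F\ge T$, it can afford a *free* episode of the base learner. Otherwise it plays a *guarded* episode, in which it stays close to $X^*$ and places small bets.

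The bets belong to *accounts*. There is an account $(w,a)$ for each $a\in A$ and $w\in(A\times B)^k$, $0\le k\le K_{max}$. Its balance $W_{w,a}$ starts at $C/(M|A||A\times B|^k)$, so the initial balances sum to $C$. An account is *active* in a guarded round if the history ends with $w$.

For each action $a$, fix $x^a\in X^*$ with $x^a(a)\ge\xi$. Set

$$\lambda=\frac{\eta}{M|A|(T+1)},\qquad p=\frac{\xi T}{T+1}.$$

Section 3.4 specifies the threshold $\eta\in(0,1)$ and the source of the suggested actions.

**Algorithm 1: LEarn.** Repeat the following forever.

1. If $F\ge T$, play one episode of the base learner and add each round's gain to $F$.
2. Otherwise play $T$ guarded rounds. In each of them:
   - Obtain a suggested action $\tilde a$. Form the mixed action $x$ in which each active account $(w,a)$ puts mass $\lambda W_{w,a}$ on $a$, and the remaining mass follows $x^{\tilde a}$.
   - Toss a fresh coin with heads probability $p$. On heads play $\tilde a$. On tails sample from $(x-p\mathbf 1_{\tilde a})/(1-p)$.
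   - Observe $b$ and multiply each active balance $W_{w,a}$ by $1+\lambda g(a,b)$. If a balance exceeds 1, pay the excess into $F$.

The accounts control mass at most $1/(T+1)$, so $x(\tilde a)\ge p$. The sampling rule is therefore valid, and the action has distribution $x$.

**LEMMA 3.2.** *LEarn is $C$-safe. Moreover, against any opponent, with probability at least $1-\delta$, we have $S_t\ge-C-\varepsilon t-\ln(1/\delta)/(8\varepsilon)$ for all $t$.*

*Proof.* Let $V$ be the sum of the fund and all balances. It starts at $C$ and is never negative. Let $x_i$ be the mixed action in round $i$, taken to be the chosen pure action in a free round. A free round changes $V$ by $g(x_i,b_i)$. A guarded round changes it by $\sum_{\text{active}}\lambda W_{w,a}\,g(a,b_i)$, which is at most $g(x_i,b_i)$ because $x^{\tilde a}\in X^*$.

Hence $\sum_{i\le t}g(x_i,b_i)\ge-C$ on every path. The terms $g(a_i,b_i)-g(x_i,b_i)$ are martingale differences. Taking expectations gives the first claim, and (2) gives the second. □

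### 3.3. Earning at soft states

Call a state $s$ *soft* if $\operatorname{ex}(\pi(s))\ge\eta$. A *soft round* is a guarded round played from a soft state.

**LEMMA 3.3.** *Let $R>0$, let $W_0=C/(M|A||A\times B|^K)$, and let*

$$n_R=\left\lceil\frac{2}{\lambda\eta}\Big(R+\ln\frac{N}{\delta W_0}\Big)\right\rceil .$$

*With probability at least $1-\delta$, if $Nn_R$ soft rounds occur, then by that time the accounts have paid at least $R$ into the fund.*

*Proof.* Fix a feasible soft state $s$ and an action $a$ with $g(a,\pi(s))\ge\eta$. Let $\Psi$ be $\ln W_{s,a}$ plus the total that this account has paid. Since $z-1\ge\ln z$, each activation changes $\Psi$ by at least

$$\ln(1+\lambda g(a,b))\ge\lambda g(a,b)-\lambda^2 .$$

At every activation $b$ has conditional law $\pi(s)$. Apply (2) with $\sigma=\eta/4$ and failure probability $\delta/N$, and use $\lambda\le\eta/4$. After any number $n$ of activations,

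$$\Psi\ge\ln W_0+n\lambda\eta/2-\ln(N/\delta).$$

The total paid is at least $\Psi$, because $W_{s,a}\le1$. Take a union bound over $s$. Among $Nn_R$ soft rounds, some state occurs $n_R$ times. □

### 3.4. Finding soft states

Uniqueness of the minimax strategy enters only through the way soft states are found.

**Unique minimax strategy.** Suppose $Y^*=\{y^*\}$. Let $\beta$ be the least positive entry of $y^*$. There is a constant $\kappa\ge1$ such that

$$d_{TV}(y,y^*)\le\kappa\operatorname{ex}(y)\qquad\text{for all }y\in\Delta B. \tag{3}$$

This is a case of the error bound of Hoffman (1952). To see it directly, divide $\Delta B$ into finitely many polytopes on which $\operatorname{ex}$ is linear. Some $\kappa$ works at all their vertices, since $\operatorname{ex}$ vanishes only at $y^*$. Convexity of the left side extends the bound to each polytope.

In this case LEarn uses $\eta=\kappa^{-1}\min\{\beta/2,\ \varepsilon/(T+1)\}$ and draws each suggestion uniformly from $A$.

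**LEMMA 3.4.** *Suppose $Y^*=\{y^*\}$ and $G_T\ge3\varepsilon$. Conditionally on the past, each guarded episode contains a soft round with probability at least $\rho^K$, where $\rho=\xi\beta/(4|A|)$.*

*Proof.* Let $E=A\times\operatorname{supp}y^*$. By (3), at a state that is not soft, each action in $\operatorname{supp}y^*$ has probability at least $\beta/2$. The other actions have total probability at most $\kappa\eta$.

We claim that from any feasible state, some sequence of at most $K$ joint actions in $E$ leads to a soft state. Suppose that this fails for some feasible state. Then all these sequences pass only through states that are not soft, so each can occur with positive probability. Hence every state in $E^K$ is feasible and not soft.

Starting in $E^K$, any policy leaves $E^K$ with probability at most $\kappa\eta$ per round. Its expected gain in each of the first $T$ rounds is therefore at most $\eta+T\kappa\eta\le\varepsilon$. This contradicts $G_T\ge3\varepsilon$ and proves the claim.

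Take a shortest such sequence from the first state of the episode. All its steps are taken from states that are not soft. Each learner action has conditional probability at least $p/|A|\ge\xi/(2|A|)$, so each step has probability at least $\rho$. Since $K<T$, a round remains to be played from the soft state. □

**Several minimax strategies.** In this case LEarn uses $\eta=\varepsilon/2$. A second copy of the base learner makes the suggestions in a guarded episode until the first tails. The remaining suggestions are arbitrary. Call the episode *faithful* if all $T$ coins are heads. After any other guarded episode, the second copy is restored to its condition before that episode.

**LEMMA 3.5.** *Suppose $|Y^*|>1$ and $G_T\ge3\varepsilon$. With probability at least $1-2\delta$, whenever $n$ faithful episodes have been completed, they contain at least $\varepsilon nT-D-\ln(1/\delta)/(4\varepsilon)$ soft rounds.*

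*Proof.* Index the coins by guarded episode and round, and condition on all of them. The opponent's action still has law $\pi(s)$ given the past. Hence the faithful episodes form a valid run of the second copy. By Lemma 3.1, the first $n$ of them gain at least $2\varepsilon nT-D$.

The conditional expected gain is at most 1 in a soft round and at most $\varepsilon/2$ in any other guarded round. By (2) with $\sigma=\varepsilon/2$, the same total gain is at most the number of soft rounds plus $\varepsilon nT+\ln(1/\delta)/(4\varepsilon)$. Compare the two bounds. □

### 3.5. Sample complexity

**THEOREM 3.6.** *Let $\xi>0$ and $T>K_{max}$. LEarn is $C$-safe. Against any opponent with memory $K\le K_{max}$, with probability at least $1-5\delta$, it achieves $S_t\ge t(G_T-5\varepsilon)$ for all $t\ge t_0$. Here $t_0$ is polynomial if $|Y^*|=1$, and is at most $\xi^{-T}$ times a polynomial otherwise.*

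*Proof.* Lemma 3.2 gives safety. It also gives the return guarantee when $G_T<3\varepsilon$. So assume $G_T\ge3\varepsilon$. The proof has two parts.

The first part bounds the number of guarded episodes. On the event of Lemma 3.1, the completed free episodes always have total gain at least $-D$. Once the accounts have paid $R=D+T$, every later episode is therefore free. By Lemma 3.3, polynomially many soft rounds suffice for this.

If $|Y^*|=1$, Lemma 3.4 and a Chernoff bound show that these rounds occur within $O(\rho^{-K}(Nn_R+\ln(1/\delta)))$ guarded episodes. This number is polynomial, because $\rho^{-K}\le N^{\log_2(1/\rho)}$.

If $|Y^*|>1$, Lemma 3.5 shows that polynomially many faithful episodes suffice. Guarded episodes are faithful independently, each with probability $p^T\ge\xi^T/e$. By a Chernoff bound, $\xi^{-T}$ times a polynomial number of guarded episodes suffice.

In either case the failure probabilities total at most $5\delta$. Let $\Gamma$ be the resulting bound on the number of guarded episodes.

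The second part bounds the return. At any time, at most $T(\Gamma+1)$ rounds lie outside completed free episodes. Each of them falls short of $G_T-\varepsilon$ by at most 1. Hence

$$S_t\ge t(G_T-\varepsilon)-D-T(\Gamma+1),$$

and the guarantee holds from $t=(D+T(\Gamma+1))/\varepsilon$ onward. □

## 4. Lower Bounds

Fix an action $a_\star$ attaining the minimum in the definition of $\xi$. The linear program $\max\{x(a_\star):x\in X^*\}$ has the dual $\min_{\mu\ge0}\max_a[\mathbf 1\{a=a_\star\}+g(a,\mu)]$. So there is a vector $\mu\in\mathbb R_{\ge0}^B$ with

$$g(a_\star,\mu)\le-(1-\xi),\qquad g(a,\mu)\le\xi\quad\text{for all }a. \tag{4}$$

Write $|\mu|=\sum_b\mu_b$, which is positive because $\xi<1$.

Our main lower bound is the following.

**THEOREM 4.1.** *Suppose $\xi>0$ and $|Y^*|>1$. For each $\zeta\in(0,1/4)$ there are constants $\varepsilon,c>0$ such that, for all sufficiently large $T$, there is an opponent $\pi^+$ with memory at most $c\ln T$ and with $G_T\ge2\varepsilon$, against which every $f$-safe learner satisfies*

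$$\Pr[S_t\ge\varepsilon t]\le\frac{c\,(f(t)+1)}{T}\qquad\text{whenever }\ T^3\le t\le\xi^{-(1-4\zeta)T}.$$

The opponent is chosen before the learner, so the bound holds even for a learner designed for $\pi^+$. The proof uses safety against only one other opponent, which has the same memory size.

### 4.1. High level idea behind the construction

The opponent is a combination lock. It pays a reward once the learner has spelled out a long word consisting mostly of $a_\star$. Two difficulties arise.

First, the word is much longer than the opponent's memory, so the learner could try to start near its end. The opponent prevents this by carrying one bit, "no mistake so far", in its own actions. With two minimax strategies it can do so without conceding any payoff.

Second, opening the lock must be expensive. But a mixed action that penalizes $a_\star$ must reward some other action, so the learner could raise money by repeatedly entering the lock and deviating. The opponent prevents this by starting with exponentially small stakes and multiplying them by $1/\xi$ at each step. By (4), a deviation then recovers only what the learner has paid since entering, plus an exponentially small amount.

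### 4.2. The opponent

**LEMMA 4.2.** *Suppose $\xi>0$ and $|Y^*|>1$. There are $y^0,y^1\in Y^*$ with the following properties, where a* flag *is an action outside $\operatorname{supp}y^0$. The strategy $y^1$ plays a flag with probability $q>0$, and some flag $b^+$ has $\gamma:=\operatorname{ex}(b^+)>0$.*

*Proof.* Every nonzero column of $g$ has a positive entry, since $X^*$ has a member with full support.

If $g$ has a zero column, let $y^0$ be that pure action. Take any other $y^1\in Y^*$ and any nonzero column $b^+$.

Otherwise, let $y^0$ be a vertex of $Y^*$ and let $y^1$ be another member. If $\operatorname{supp}y^1\subseteq\operatorname{supp}y^0$, then (1) shows that $y^0\pm h(y^1-y^0)\in Y^*$ for small $h>0$. This is impossible at a vertex. So $q>0$, and any flag serves as $b^+$. □

Fix $a^+$ with $g(a^+,b^+)=\gamma$. Take $T$ large and set

$$d=\lceil\log_2T\rceil,\qquad r=\lceil(d+2)/\zeta\rceil,\qquad m=\lceil(4/q)\ln T\rceil,$$

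$$K=m+2r,\qquad J=K+m,\qquad L=r\lfloor(1-\zeta)T/r\rfloor .$$

Thus $K<J=O(\log T)$ and $J<L$.

**The word.** Write $\mathtt 0$ for $a_\star$ and $\mathtt 1$ for another fixed action. For an integer $i$ with binary digits $i_1,\dots,i_d$, let *block* $i$ be

$$\mathtt{110}\ i_1\,\mathtt 0\ i_2\,\mathtt 0\cdots i_d\,\mathtt 0,$$

padded with $\mathtt 0$'s to length $r$. At most $d+2\le\zeta r$ of its letters differ from $a_\star$. Let $z=z_1z_2\cdots$ consist of blocks $0,\dots,L/r-1$, followed by $a^+$ forever.

The pattern $\mathtt{110}$ occurs in $z$ only at the starts of blocks, and the blocks are distinct. Any $2r$ consecutive letters among the first $L$ contain a whole block. Therefore:

> **(U)** A subword of length at least $2r$ that ends at a position $\le L$ occurs exactly once in $z$.

**The states.** A state has *position* $j$ if its $K$ learner actions occur consecutively in $z$ and their first occurrence ends at $j$. It is *live at $j$* if, in addition, either $j\le J$ or one of its last $m$ opponent actions is a flag. A state that is live at some $j\ge L$ is *open*. A state that is not live is *dead*.

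The prehistory repeats $(\mathtt 1,b)$ for some $b\in\operatorname{supp}y^0$. It contains no flag, and $s_0$ is dead.

**The stakes.** Call $j$ a *toll* if $J\le j<L$ and $z_{j+1}=a_\star$. Let $n_2=\lfloor\gamma\zeta T\rfloor$, and let $n_1$ be the number of tolls minus $n_2$. For large $T$,

$$n_1\ge(1-\zeta)L-J-\zeta T\ge(1-4\zeta)T .$$

Put $\bar\theta=\min\{\gamma,\,1/(2|\mu|)\}$ and $\phi_J=\bar\theta\,\xi^{n_1+1}$. Let $\theta_j=0$ when $j$ is not a toll, and define recursively

$$\theta_j=\min\{\phi_j/\xi,\ \bar\theta\}\ \text{ at tolls},\qquad \phi_{j+1}=\phi_j+(1-\xi)\theta_j\quad(J\le j<L).$$

Each of the first $n_1$ tolls multiplies $\phi$ by $1/\xi$, bringing it to $\bar\theta\xi$. Each of the last $n_2$ has $\theta_j=\bar\theta$. Consequently

$$\phi_J\le\xi^{(1-4\zeta)T},\qquad(1-\xi)\bar\theta n_2\le\phi_L\le T,\qquad|\mu|\sum_j\theta_j\le\frac{n_2}{2}+\frac1{2(1-\xi)}. \tag{5}$$

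**The policies.** The opponent $\pi^+$ plays $y^0$ in dead states and $b^+$ in open states. In a state that is live at $j<L$, it plays

$$y_j=\theta_j\mu+(1-\theta_j|\mu|)\,y^1 .$$

This distribution gives flags probability at least $q/2$. By (1), $g(a,y_j)=\theta_j\,g(a,\mu)$.

The opponent $\pi^-$ is identical, except that it plays $y^0$ in open states. It collects the tolls and never pays the reward.

### 4.3. Analysis of the lock

**LEMMA 4.3.** *For large $T$, the opponent $\pi^+$ has $G_T\ge\gamma\zeta/4$.*

*Proof.* From any state, play $z_1,\dots,z_T$. For $K\le j\le L$, the state after $j$ rounds has position $j$, by (U). It is live if $j\le J$. It can first become dead only after $m$ consecutive rounds, played from live states, without a flag. This happens with probability at most $T(1-q/2)^m\le1/T$. Otherwise the state after $L$ rounds is open.

Playing $a^+$ keeps an open state open. Indeed, $b^+$ is a flag. The new window of learner actions has an occurrence ending after $L$, so by (U) it has none ending at or before $L$.

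The first $K$ rounds lose at most $K$. Rounds $K+1,\dots,L$ lose at most $|\mu|\sum_j\theta_j$ in expectation. Each later round is played from an open or a dead state, with expected gain $\gamma$ or $0$ respectively. By (5), the expected total is at least

$$\gamma\zeta T(1-1/T)-K-\gamma\zeta T/2-O(1)\ge\gamma\zeta T/4 .\qquad\square$$

The next lemma says that the learner cannot skip ahead.

**LEMMA 4.4.** *In play against $\pi^+$ or $\pi^-$, let $s_t$ be live at $j>J$. Suppose that $j\le L$, or that no earlier state was open. Then $s_{t-1}$ is live at $j-1$ and $a_t=z_j$.*

*Proof.* A flag was played in some round $t-i\ge1$ with $0\le i<m$. Dead states produce no flags, so $s'=s_{t-i-1}$ is live, say at $j'$.

Let $w$ be the last $2r$ learner actions in $s'$. Since $i+1+2r\le K$, these actions also lie within $s_t$. Thus $w$ has occurrences in $z$ ending at $j'$ and at $j-i-1$. By hypothesis, at least one of these positions is at most $L$. By (U), $w$ occurs just once, and $j'=j-i-1$.

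The windows of $s'$ and $s_t$ now show that the learner's actions in rounds $t-i-K,\dots,t$ spell $z_{j-i-K}\cdots z_j$. In particular $a_t=z_j$. The window of $s_{t-1}$ has an occurrence ending at $j-1$, and no other occurrence, because it contains $w$.

If $i=0$, then $s_{t-1}=s'$ is live. If $i\ge1$, the flag lies among the last $m$ rounds of $s_{t-1}$, so again it is live. □

Define a potential by $\Phi(s)=\phi_j$ if $s$ is live at some $j\in[J,L]$, and $\Phi(s)=0$ otherwise.

**LEMMA 4.5.** *Against $\pi^-$, conditionally on the past and on $a_t$,*

$$\mathbb E\big[g(a_t,b_t)+\Phi(s_t)\big]\le\Phi(s_{t-1})+\phi_J-\phi_L\,\mathbf 1\{s_{t-1}\text{ is live at }L\}. \tag{6}$$

*Proof.* By Lemma 4.4, $\Phi(s_t)\le\phi_J$ unless $s_{t-1}$ is live at some $j\in[J,L)$ and $a_t=z_{j+1}$. In that event $\Phi(s_t)\le\phi_{j+1}$. There are three cases.

1. The state $s_{t-1}$ is live at $j\in[J,L)$ and $a_t=z_{j+1}$. Either $\theta_j=0$ or $a_t=a_\star$, so by (4) the expected gain is at most $-(1-\xi)\theta_j$. The left side of (6) is at most $\phi_{j+1}-(1-\xi)\theta_j=\phi_j$.
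2. The state $s_{t-1}$ is live at $j\in[J,L)$ and $a_t\ne z_{j+1}$. By (4) the expected gain is at most $\xi\theta_j\le\phi_j$. The left side is at most $\phi_j+\phi_J$.
3. In every other state, $\pi^-$ plays $y^0$ or $y^1$, and the expected gain is zero. The left side is at most $\phi_J$, which equals the right side. □

*Proof of Theorem 4.1.* Put $\varepsilon=\gamma\zeta/8$. Lemma 4.3 gives $G_T\ge2\varepsilon$. Fix $t$ in the stated range, so that $t\phi_J\le1$ by (5). Let $\mathcal O$ be the event that one of $s_0,\dots,s_{t-1}$ is open. Superscripts $\pm$ indicate the opponent. The proof has three parts.

The first part shows that a safe learner rarely opens the lock. By Lemma 4.4, the first open state is live at exactly $L$. Sum (6) over $t$ rounds, and use $\Phi(s_0)=0$ and $\Phi\ge0$. With $f$-safety, this gives

$$-f(t)\le\mathbb E^-S_t\le1-\phi_L{\Pr}^-[\mathcal O].$$

Hence $\Pr^-[\mathcal O]\le(f(t)+1)/\phi_L$.

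The second part shows that little is gained against $\pi^-$. By (6), $S_i+\Phi(s_i)-i\phi_J$ is a supermartingale starting at zero. Each increment lies conditionally in an interval of length at most $T+1$. Since $t\ge T^3$, the Azuma–Hoeffding inequality gives, for large $T$,

$${\Pr}^-[S_t\ge\varepsilon t]\le\exp\Big(-\frac{2(\varepsilon t-1)^2}{t(T+1)^2}\Big)\le\frac1T .$$

The third part transfers these bounds to $\pi^+$. The two opponents agree outside open states, so the plays can be coupled to agree for $t$ rounds unless $\mathcal O$ occurs. Therefore

$${\Pr}^+[S_t\ge\varepsilon t]\le\frac{f(t)+1}{\phi_L}+\frac1T .$$

Finally, $\phi_L=\Omega(T)$ by (5). □

The opponent $\pi^+$ is easy by the usual measures. Its number of states is polynomial in $T$. No state offers expected gain above $\gamma$, and by retrying the word the learner reaches an open state from anywhere in expected time at most $2T$.

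Consider the stationary policy that minimizes this hitting time and plays $a^+$ in open states. It is optimal, with return $v+\gamma$ from every state, and its $t$-round return is within $2T/t$ of that value. So its $\varepsilon$-return mixing time is at most $\lceil2T/\varepsilon\rceil$. At fixed $\varepsilon$ and constant $f$, Theorem 4.1 is thus exponential in the mixing time and doubly exponential in the memory size.

### 4.4. Actions that no maximin strategy uses

When $\xi=0$, a simple counting argument gives a stronger conclusion.

**THEOREM 4.6.** *Suppose $\xi=0$. Let $\gamma=\max g$ and $\ell=\lceil4/\gamma\rceil$. For every $f$-safe learner and all $k,t\ge1$, there is an opponent with memory $K=\ell(k+1)$ such that $G_T\ge\gamma/2$ for all $T\ge K$, and*

$$\Pr[S_t\ge\gamma t/4]\le|\mu|f(t)2^{-k}+e^{-\gamma^2t/8}.$$

*Proof.* By (4), $y=\mu/|\mu|$ belongs to $Y^*$ and satisfies $g(a_\star,y)\le-1/|\mu|$. Choose $(a^+,b^+)$ with gain $\gamma$. For $w\in A^k$, let $\pi_w$ play $b^+$ if the word $a_\star w$ occurs in the learner's last $K$ actions, and $y$ otherwise.

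Consider the policy that repeats $a_\star w$ followed by $K-k-1$ copies of $a^+$. In $T\ge K$ rounds it gains $\gamma$ in all but at most $2T/\ell$ rounds. So $G_T\ge\gamma-2/\ell\ge\gamma/2$.

Against the stationary opponent $y$, an $f$-safe learner plays $a_\star$ at most $|\mu|f(t)$ times in expectation during $t$ rounds. Each such play begins at most one word $a_\star w$. Hence for some $w$, the word is completed with probability at most $|\mu|f(t)2^{-k}$.

Until it is completed, play against $\pi_w$ agrees with play against $y$, provided that the prehistory avoids $a_\star$. Against $y$ the process $S_t$ is a supermartingale, and the Azuma–Hoeffding inequality supplies the second term. □

## 5. Results

We can now state the classification.

**THEOREM 5.1.** *Fix a nontrivial game and a constant $C>0$.*

*(a) If $\xi>0$ and $|Y^*|=1$, then $\tau_C(K,T,\varepsilon)\le\operatorname{poly}(2^K,T,1/\varepsilon)$.*

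*(b) If $\xi>0$ and $|Y^*|>1$, then for $T>K$,*

$$\tau_C(K,T,\varepsilon)\le\xi^{-T}\operatorname{poly}(2^K,T,1/\varepsilon).$$

*Conversely, for each $\zeta\in(0,1)$ there are $\varepsilon_0,c>0$ such that*

$$\tau_C(K,T,\varepsilon)\ge\xi^{-(1-\zeta)T}$$

*for all $\varepsilon\le\varepsilon_0$, all sufficiently large $T$ and all $K\ge c\ln T$.*

*(c) If $\xi=0$, there are $\varepsilon_0,c>0$, depending only on the game, such that $\tau_C(K,T,\varepsilon)=\infty$ whenever $\varepsilon\le\varepsilon_0$ and $K,T\ge c\ln(2+C)$.*

*Proof.* The upper bounds follow from Theorem 3.6 with $K_{max}=K$, $\delta=1/15$, accuracy $\varepsilon/5$ and budget $\min\{C,1\}$. In (a), if $T\le K$, first replace $T$ by its least multiple exceeding $K$. This cannot decrease the benchmark.

An opponent with a given memory size also has every larger memory size, with the same $G_T$. The lower bound in (b) is then Theorem 4.1, with $\zeta/4$ in place of $\zeta$, at the largest permitted $t$. For (c), use Theorem 4.6 with $\varepsilon_0=\gamma/4$, the least $k\ge1$ such that $2^k\ge2|\mu|C$, and arbitrarily large $t$. □

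The same arguments locate the boundary for losses that grow with time. Say that $f$ *permits polynomial time* if $\tau_f(K,T,\varepsilon)\le\operatorname{poly}(2^K,T,1/\varepsilon)$.

**THEOREM 5.2.** *In every nontrivial game, $f(t)=t^\alpha$ permits polynomial time for each fixed $\alpha>0$. A positive nondecreasing $f(t)=t^{o(1)}$ permits polynomial time if and only if $\xi>0$ and $|Y^*|=1$.*

*Proof.* For the first claim we may assume $\alpha<1$. At an episode boundary after $t$ rounds, play a free episode if $t^\alpha$ plus the total gain of earlier free episodes is at least $T$. Otherwise play a maximin strategy for $T$ rounds. Then $\sum_{i\le t}g(x_i,b_i)\ge-t^\alpha$ on every path, so the learner is $f$-safe.

If $G_T<\varepsilon$, this bound and (2) give $S_t\ge t(G_T-3\varepsilon)$ after polynomial time. If $G_T\ge\varepsilon$, then on the event of Lemma 3.1 every episode starting after time $(D+T)^{1/\alpha}$ is free. The second part of the proof of Theorem 3.6 then applies. Rescaling $\varepsilon$ proves the claim.

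In the second claim, sufficiency is Theorem 5.1(a) with $C=f(1)$. For necessity, suppose that $f(t)=t^{o(1)}$ permits polynomial time.

If $\xi>0$ and $|Y^*|>1$, the opponent of Theorem 4.1 would be learned by time $t=T^h$, for some fixed integer $h\ge3$. But the probability of success at that time is $O((f(T^h)+1)/T)$, which tends to zero.

If $\xi=0$, take $T=K=\ell(k+1)$ in Theorem 4.6. Its opponents would be learned by time $t=2^{hk}$, for some fixed integer $h\ge1$. Again the probability bound tends to zero. □

## 6. Related Work

Powers and Shoham (2005) combined targeted optimality against memory-bounded opponents with safety. Chakraborty and Stone (2014) gave a bound that depends on the histories of the true memory size. We take the setting and parameters from their article. Both works measure safety by average return.

Financing deviations from maximin play with earlier winnings is due to McCracken and Bowling (2004) and Ganzfried and Sandholm (2015), and our fund is their device. More recently, Li and Huang (2026) certify a bound on the loss of each strategy that they deploy. These works do not bound the time needed to learn a best response to a reactive opponent.

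The closest quantitative result is that of Müller et al. (2025), who build on Even-Dar et al. (2008). Given a completely mixed maximin strategy, they obtain constant expected loss together with square-root regret to fixed strategies, even under bandit feedback. Hu et al. (2026) treat baseline safety with delayed feedback. External regret compares strategies on the realized sequence of opposing actions. It therefore does not require the learner to steer the opponent, which is the source of the cost in Theorem 4.1.

Müller et al. also note, using Lattimore (2015), that their full-support assumption cannot be dropped. Theorem 4.6 is an elementary counterpart of that observation. Our main contributions are the separation between cases (a) and (b), and the matching exponent in (b).

Conservative bandits (Wu et al., 2016) and conservative reinforcement learning (Garcelon et al., 2020) require a fixed fraction of a baseline's reward. Their allowance for exploration thus grows linearly with time. Theorem 5.2 describes what happens in our setting when that growth is subpolynomial.

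Several of our tools have earlier sources:

- Combination locks are a classical obstacle to undirected exploration (Koenig and Simmons, 1993).
- Long words with distinct short windows appear in the theory of bounded recall (Lehrer, 1988).
- Players can extend their memory through their own actions, as Liu et al. (2026) exploit in a hardness result for policy regret.
- Our accounts use proportional betting (Kelly, 1956).
- Keeping only faithful episodes resembles the random trajectory method of Kearns et al. (1999).

To our knowledge, the stake schedule derived from (4) and the role of minimax uniqueness are new.

## 7. Conclusion and Future Work

The safety guarantee that accompanies targeted optimality can be strengthened to a loss of $t^\alpha$ in every game, at polynomial cost. In a nontrivial game, it can be strengthened to a constant at polynomial cost exactly when the learner has a completely mixed maximin strategy and the opponent has a unique minimax strategy. If only uniqueness fails, the price is exponential in $T$, with base $1/\xi$ in the limit of small $\varepsilon$.

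Our lower bounds apply in particular to learners that also converge in self-play. We have not shown that LEarn can be given this third property of CMLeS. We have also not optimized the degree of the polynomial in case (a). Finally, the lock uses exponentially small probabilities, and we do not know whether the same base holds for opponents whose positive probabilities are bounded away from zero.

## Appendix

### A. Proof of Lemma 3.1

We prove the bound with $3\varepsilon$ in place of $\varepsilon$, which suffices after rescaling. The first step is an episodic form of R-max (Brafman and Tennenholtz, 2002). The second selects among learners by their records, in the manner of de Farias and Megiddo (2006).

**Step 1: known memory.** Define a learner $\mathcal R_k$ whose states are the last $k$ joint actions. A state becomes *known* after $m_k$ visits in this learner's episodes. Its empirical distribution of opponent actions is then frozen.

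At the start of each episode, $\mathcal R_k$ forms a model in which known states follow these estimates, and reaching an unknown state yields $\max g$ in every remaining round. It follows an optimal $T$-round policy of the model, and plays arbitrarily after reaching an unknown state.

Take $k=K$. By Hoeffding's inequality and a union bound over all states and opponent actions, a choice

$$m_k=O\big(T^2\varepsilon^{-2}(k+\ln(2/\delta))\big)$$

makes all frozen estimates accurate to $\varepsilon/(4T)$ in total variation, with probability at least $1-\delta/2$.

Suppose that the current estimates are accurate. For any policy, let $V$ be its true expected total gain and $\hat V$ its value in the model. Let $V^\circ$ be its value when the model uses the true distributions at known states. Total gains lie in an interval of length $T$, so coupling gives

$$|\hat V-V^\circ|\le\varepsilon T/4,\qquad V\le V^\circ\le V+T\Pr[\text{a round is played from an unknown state}].$$

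Let $Y$ be the episode's gain, plus $T$ if a round is played from a state that was unknown at the start of the episode. Some policy has $V\ge TG_T$, and the chosen policy maximizes $\hat V$. Hence $\mathbb E[Y\mid\text{past}]\ge T(G_T-\varepsilon/2)$.

At most $Nm_K$ episodes receive the extra $T$. Apply (2) to the centered variables $Y$, with $c=2T$, $\sigma=\varepsilon T/2$ and failure probability $\delta/2$. With probability at least $1-\delta$ overall, for all $n$, the first $n$ episodes of $\mathcal R_K$ gain at least

$$nT(G_T-\varepsilon)-D_0,\qquad D_0=TNm_K+(T/\varepsilon)\ln(2/\delta).$$

This argument allows any play between episodes.

**Step 2: unknown memory.** Run $\mathcal R_0,\dots,\mathcal R_{K_{max}}$, each on its own episodes. Divide the episodes into periods of length $P=M\lceil1/\varepsilon\rceil$. The first $M$ episodes of a period are *forced*, one to each learner. Every other episode is *greedy*, and goes to a learner with the highest average gain so far.

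Put $n_0=P\lceil D_0/(\varepsilon T)\rceil$. On the event of Step 1, after $n_0$ episodes the per-round average of $\mathcal R_K$ is always at least $G_T-2\varepsilon$. So any learner chosen greedily after that point has at least this average when it is chosen.

Consider the first $n$ episodes. Cut each learner's record just before its last greedy episode after episode $n_0$. If it has no such episode, cut at the beginning. Each nonempty part before a cut has average at least $G_T-2\varepsilon$.

The remaining episodes consist of at most $M$ last greedy episodes, at most $\varepsilon n+M$ forced episodes, and at most $n_0$ early episodes. Each falls short of $T(G_T-2\varepsilon)$ by at most $T$. The total gain is therefore at least

$$nT(G_T-3\varepsilon)-T(n_0+2M),$$

and $T(n_0+2M)$ is polynomial. □
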